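\documentclass[a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{ass}[thm]{Assumptions}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Hid}{\mathsf H}
\newcommand{\Wa}{\mathcal W_2}
\newcommand{\Dop}{\Delta_{\mathrm{sp}}}
\newcommand{\op}[1]{|\kern-0.25ex|\kern-0.25ex|#1|\kern-0.25ex|\kern-0.25ex|}
\newcommand{\fr}[1]{\|#1\|_F}
\newcommand{\ip}[1]{\langle #1\rangle}

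\begin{document}

\title[A phase transition for sample covariance matrices]{A sharp phase transition for the Wishart equivalent of sample covariance matrices with concentrated columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the law of the whole sample covariance matrix $K$ of $n$ i.i.d.\ centered isotropic vectors of $\R^p$, with $n$ proportional to $p$, under dimension-free Lipschitz concentration. We prove that, after extraction of a subsequence, there is a critical value $\gamma_c\in[0,\infty]$ of the ratio $p/n$. Below it, $K$ can be coupled with a Wishart matrix up to a vanishing error in spectral norm, and no sample can be guessed from $K$ once the data are slightly noised. Above it, $K$ stays far from the Wishart law even in normalized Frobenius norm, and for slightly noised data it determines a list of polynomial size that correlates with every sample.

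The critical ratio is finite unless the data are Gaussian up to $o(\sqrt p)$ in Wasserstein distance. It is positive for uniformly Lipschitz images of Gaussian vectors, including those with no density. We apply this to Random Features models.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $X$ be a $p\times n$ matrix with i.i.d.\ columns and let $K=\frac1nXX^\top$. For Gaussian columns the law of $K$ is the Wishart distribution. Much of Random Matrix Theory consists in showing that a given feature of $K$ does not change when the Gaussian hypothesis is dropped, with $n$ and $p$ of the same order. For the spectral distribution, \cite{BZ08} showed that the coordinates of a column need not be independent. Lipschitz concentration has since become a standard substitute for independence \cite{LC18}, in part because it holds for the outputs of Lipschitz generative networks \cite{SLTC20}.

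In this framework Chouard \cite{Cho22} obtained a quantitative deterministic equivalent of the resolvent of $K$. Optimal local laws \cite{FMPW26,MM26} and the Tracy--Widom law \cite{CL26} are now known under concentration of quadratic forms. These results describe the eigenvalues, and the resolvent in directions fixed in advance. They do not describe the law of $K$ as a matrix. Some arguments need this law: in Section 9 of \cite{Cho22}, part of the analysis of Random Features in \cite{JSSHG20} is left aside as specific to the Gaussian case. This leads us to ask when $K$ is itself a Wishart matrix up to a small error, and what happens when it is not.

Central limit theorems for the whole matrix \cite{BG18,Mik20} compare $K$ with a Gaussian matrix, and their bounds do not vanish when $n$ is proportional to $p$. In that regime the question has been studied in statistical physics, for i.i.d.\ entries and with Gaussian noise added to $XX^\top$. Universality was conjectured in \cite{Sem24}. The authors of \cite{BCKO24} disproved its strong form for discrete entries. On the basis of simulations and mean-field computations, they predicted a transition between a universal phase and a phase in which $X$ can be estimated.

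We prove a transition of this kind for concentrated columns with arbitrary dependence between the coordinates. It covers all aspect ratios, on both sides of $p=n$. On one side of a critical ratio, $K$ is Wishart in spectral norm. On the other side it is not Wishart even in normalized Frobenius norm, and it carries macroscopic information on each individual sample. Recovery of the samples is thus the only obstruction to universality. The deterministic equivalent of the resolvent holds on both sides and does not detect the transition. We also show that both phases are nonempty for every Lipschitz image of a Gaussian vector that is not close to being Gaussian. We do not obtain a formula for the critical ratio.

The proofs study the matrix $XO$, where $O$ is an unknown uniform rotation of the samples. This matrix contains the same information as $K$. We apply the Leave-One-Out (LOO) method to its score function instead of a resolvent. This gives a monotonicity of entropy in the spirit of \cite{ABBN04}, and a self-improving inequality for the probability of guessing a row of $O$.

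Several ideas are borrowed. Lemma \ref{amplify} is a version of the blowing-up method of \cite{AGK76}. Section 6 uses the iterated noncommutative Khintchine inequality \cite{HP93,BLNH24}. In Section 8 we use Stein kernels as in \cite{LNP15,Mik20}, and pair them with a Brenier map as in Serre's determinant inequality \cite{Ser18}. That section also uses the polynomial extrapolation of Bourgain and Tzafriri (see \cite{Tro08}) and an iteration of De Giorgi type.

\section{Setting}

\subsection{Notations and definitions}
We write $\|\cdot\|$ for the Euclidean norm, $\fr\cdot$ for the Frobenius norm of a matrix or tensor, $\ip{\cdot,\cdot}$ for the associated scalar products, and $\op\cdot$ for the spectral norm. The relative entropy is $\Ent(\cdot|\cdot)$, the mutual information is $\mathcal I(\cdot\,;\cdot)$, and $\Wa$ is the quadratic Wasserstein distance. The letters $Z,G$ denote matrices, and $z,g$ vectors, with i.i.d.\ standard Gaussian entries. The Wishart matrix is $W=n^{-1}ZZ^\top$, with $Z\in\R^{p\times n}$.

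Limits are taken as $p\to\infty$, possibly along a subsequence. Every sample size $n$ is such that $p/n$ stays bounded from above and from below. Constants $C,c>0$ may change from line to line. Unless stated otherwise they depend only on these bounds and on the constant $L$ below.

\subsection{Main results}
For each $p$ let $x$ be a random vector of $\R^p$. Let $X=(x_1,\dots,x_n)$ have i.i.d.\ columns distributed as $x$, and let $K=n^{-1}XX^\top$.

\begin{ass}\label{Ass}
\begin{enumerate}
\item $\E x=0$ and $\E xx^\top=I_p$.
\item There is $L\geq1$ such that, for every $p$, every number of columns, every function $f$ that is $1$-Lipschitz for $\fr\cdot$ and every $\lambda\in\R$,
\[\E e^{\lambda(f(X)-\E f(X))}\leq e^{L^2\lambda^2/2}.\]
\end{enumerate}
\end{ass}

These assumptions hold throughout the paper. The second one is the hypothesis $X\propto\mathcal E_2(1)$ of \cite{Cho22}, required uniformly in the number of columns. It follows from a logarithmic Sobolev inequality, and it allows laws without a density. A covariance $\Sigma$ of bounded norm is recovered by replacing $K,W$ with $\Sigma^{1/2}K\Sigma^{1/2},\Sigma^{1/2}W\Sigma^{1/2}$ in the couplings below.

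We measure the distance from $K$ to the Wishart law in two ways:
\[\Delta_F(n)=\inf\,p^{-1/2}\,\E\fr{K-W}\quad\leq\quad\Dop(n)=\inf\,\E\op{K-W},\]
where the infima run over all couplings. For $s\geq0$ we also define the noised data
\[X(s)=e^{-s}X+\sigma_sG,\qquad\sigma_s^2=1-e^{-2s},\]
with columns $x_i(s)$ and sample covariance matrix $K(s)$. We set $D(n,s)=\Ent(K(s)|W)$. Our first result is exact in finite dimension.

\begin{prop}\label{Mono}
For every $s>0$, the sequence $n\mapsto D(n,s)/n$ is non-increasing.
\end{prop}

The next one says that the weak form of universality implies the strong form, whatever the aspect ratio.

\begin{thm}\label{Upgrade}
Suppose that $\Delta_F(n)\to0$, and let $n'\geq(1+\epsilon)n$ for a fixed $\epsilon>0$. Then $\Dop(n')\to0$. Moreover, for each fixed $s>0$ and with $n'$ samples, there is a coupling such that $\E\op{K(s)-W}=O(p^{-1/4000})$.
\end{thm}

A list of vectors is \emph{computed from} $K(s)$ if it is a measurable function of $K(s)$ and of independent randomness. The function may depend on the law of $x$, and no algorithmic efficiency is implied.

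\begin{thm}\label{Main}
Every sequence of dimensions has a subsequence for which there is $\gamma_c\in[0,\infty]$ with the following properties. Let $p/n\to\gamma\in(0,\infty)$.
\begin{enumerate}
\item If $\gamma<\gamma_c$, then $\Dop(n)\to0$. For all $s,r>0$ and every list $\mathcal U$ of $e^{o(p)}$ unit vectors computed from $K(s)$,
\[\Pp\Big(\max_{i\leq n}\max_{u\in\mathcal U}|\ip{u,x_i(s)}|\leq r\sqrt p\Big)\to1.\]
\item If $\gamma>\gamma_c$, then $\liminf\Delta_F(n)>0$. There are $s,r,A>0$ and a list $\mathcal U$ of at most $p^A$ unit vectors computed from $K(s)$ such that
\[\Pp\Big(\min_{i\leq n}\max_{u\in\mathcal U}|\ip{u,x_i(s)}|\geq r\sqrt p\Big)\to1.\]
\end{enumerate}
\end{thm}

\begin{rem}
A subsequence is needed because the laws in different dimensions are unrelated. For $\gamma<\gamma_c$, one coupling matches all statistics that are Lipschitz for the spectral norm. These include resolvents away from the real axis, tested on directions that depend on the data. They also include $\sup_{u\in T}(u^\top Ku+\psi(u))$, for an arbitrary subset $T$ of the unit ball and an arbitrary bounded $\psi$.
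\end{rem}

\subsection{Location of the critical ratio}
We call $x$ an \emph{$L$-Lipschitz image} if $x=\Phi(g)$, where $g\in\R^d$ and $\Phi:\R^d\to\R^p$ is $L$-Lipschitz. The latent dimension $d$ is arbitrary. Such vectors satisfy Assumption \ref{Ass}(2).

\begin{thm}\label{Location}
\begin{enumerate}
\item There is $\gamma_*(L)>0$ such that $\Dop(n)\to0$ for every sequence of centered isotropic $L$-Lipschitz images, whenever $p/n\to\gamma\in(0,\gamma_*(L))$. In particular $\gamma_c\geq\gamma_*(L)$.
\item For $L$-Lipschitz images with $d\leq\theta p$ and $\theta<1/2$, we have $\gamma_c\leq2\theta$.
\item Under Assumptions \ref{Ass} alone, $\gamma_c=\infty$ if and only if $\Wa(x,z)=o(\sqrt p)$ along the subsequence.
\end{enumerate}
\end{thm}

\begin{rem}
Let $\mathcal N$ be the Gaussian distribution function. The coordinates $\sqrt2\cos(j\pi\mathcal N(g_a))$, for $1\leq j\leq m$ and $1\leq a\leq d$, define a centered isotropic Lipschitz image. For fixed $m\geq3$ it has $0<\gamma_c\leq2/m$, so $\gamma_*$ must depend on $L$. We do not know whether Assumptions \ref{Ass} alone imply $\gamma_c>0$.
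\end{rem}

\subsection{Application to Kernel Methods}
In a Random Features model the columns are the features and $K$ is the empirical kernel matrix. Below the critical ratio, we show that the predictor can be coupled with the one built from Gaussian features, uniformly in the labels. The statement is Corollary \ref{RF}.

\subsection{Organization of the paper}
Section 3 collects the consequences of concentration. Section 4 introduces the rotated matrix and its LOO identities. In Section 5 we show that weak universality hides the samples, and in Section 6 that hidden samples give a coupling in spectral norm. Section 7 completes the proofs of Theorems \ref{Upgrade} and \ref{Main}. Section 8 proves Theorem \ref{Location}, and Section 9 treats Random Features.

\section{Concentration framework}

The vectors $x_i(s)$ satisfy Assumptions \ref{Ass} with the same $L$, so this section applies to them uniformly in $s$. Dimension-free Gaussian concentration implies Talagrand's transport inequality \cite{Goz09}, hence the Poincar\'e inequality \cite{OV00}:
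\begin{equation}\label{poincare}
\Var f(x)\leq C\,\E\|\nabla f(x)\|^2.
\end{equation}
In particular $\Var(x^\top Ax)\leq C\fr A^2$ and $(\E\|x\|)^2\geq p-C$. By \cite[Theorem 4.6.1]{Ver18},
\begin{equation}\label{norms}
\begin{gathered}
\Pp\big(\op X>C(\sqrt n+\sqrt p+t)\big)\leq2e^{-t^2},\\
\Pp\big(\op{K-I_p}>C\sqrt{p/n}\big)\leq2e^{-p}\quad\text{if }n\geq p.
\end{gathered}
\end{equation}
In these bounds $C$ depends only on $L$.

Let $T$ be a tensor and $I$ a set of its slots. We write $\|T\|_I$ for the spectral norm of $T$ seen as a matrix whose rows are indexed by the slots in $I$. It equals $\fr T$ if $I$ is empty or full. Let $\kappa_m$ be the $m$-th cumulant tensor of $x$.

\begin{lem}\label{cumulant}
We have $\|\kappa_m\|_{\{1\}}\leq C_m$ and $\fr{\kappa_m}\leq C_m\sqrt p$. Let $\ell\geq2$, and let $F:\R^p\to\R^p$ be smooth with derivatives of polynomial growth. Then
\[\Big|\E[\ip{x,F}-\dv F]-\sum_{m=3}^{\ell}\frac{\ip{\kappa_m,\E\nabla^{m-1}F}}{(m-1)!}\Big|\leq C_\ell\sqrt p\,\big(\E\fr{\nabla^\ell F}^2\big)^{1/2}.\]
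\end{lem}

\begin{proof}
Define the Appell polynomials by $e^{\ip{y,x}}/\E e^{\ip{y,x}}=\sum_k\ip{A_k(x),y^{\otimes k}}/k!$. Differentiating this series gives, for symmetric $T$,
\[\E\nabla^j\ip{A_k,T}=k!\,T\,\mathbf 1_{j=k},\qquad\E[x\ip{A_k,T}]=\kappa_{k+1}[\,\cdot\,,T].\]
Applying \eqref{poincare} $k$ times yields $\E\ip{A_k,T}^2\leq C_k\fr T^2$. By isotropy this proves the first bound, and the second follows.

Let $q=\sum_{k<\ell}(\E\nabla^kF)[A_k]/k!$. The derivatives of $F-q$ of order less than $\ell$ are centered, so $\E\|F-q\|^2\leq C_\ell\,\E\fr{\nabla^\ell F}^2$. Finally, $\E\ip{x,q}$ equals $\E\dv F$ plus the sum in the statement.
\end{proof}

Let $P_tF(y)=\E F(e^{-t}y+\sigma_tG)$ be the Ornstein--Uhlenbeck semigroup.

\begin{lem}\label{OU}
For a vector-valued $F$, we have $\fr{\nabla^2P_tF}^2\leq t^{-2}P_t\|F\|^2$. If $0\leq f\leq1$ and $P_tf>0$, then $\sqrt{\log(1/P_tf)}$ is $t^{-1/2}$-Lipschitz.
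\end{lem}

\begin{proof}
We have $\nabla^2P_tF=(e^{2t}-1)^{-1}\E[F\otimes(G\otimes G-I)]$, and Bessel's inequality gives the first claim. The vector $(e^{2t}-1)^{1/2}\nabla\log P_tf$ is the mean of $G$ under a density bounded by $1/P_tf$. Its squared norm is therefore at most $2\log(1/P_tf)$.
\end{proof}

Suppose that $Y$ has density $f$ with respect to the law of $Z$. Its \emph{score} is $\nabla\log f(Y)$, and its Fisher information is $J(Y)=\E\fr{\nabla\log f(Y)}^2$. We use the Gaussian transport and logarithmic Sobolev inequalities (see \cite{OV00}):
\begin{equation}\label{LSI}
\Wa(Y,Z)^2\leq2\Ent(Y|Z)\leq J(Y).
\end{equation}
Along the flow $Y_t=e^{-t}Y+\sigma_tG$, the score of $Y_t$ is $e^{-t}$ times the conditional expectation of the score of $Y$ given $Y_t$. We also have de Bruijn's identity $\frac d{dt}\Ent(Y_t|Z)=-J(Y_t)$.

\section{Properties of the rotated data matrix}

\subsection{The rotated matrix}
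Let $O$ be an independent Haar orthogonal $n\times n$ matrix with rows $o_1^\top,\dots,o_n^\top$. In the \emph{model} $(n,s)$ we write $X,x_i$ for $X(s),x_i(s)$, and we set
\[Y=XO=\sum_ix_io_i^\top,\qquad S=XX^\top=YY^\top.\]
Note that $x_i=Yo_i$. Given $X$, the matrix $Y$ is uniform among the solutions of $YY^\top=S$. Observing $Y$ is thus equivalent to observing $K(s)$, and $D(n,s)=\Ent(Y|Z)$. Given $Y$, the pairs $(x_i,o_i)$ are exchangeable. Passing from $s$ to $s+t$ amounts to replacing $Y$ by $e^{-t}Y+\sigma_tG$, with the same $O$. We write $Y(s)$ when the noise level matters, and $J(n,s)=J(Y(s))$.

\begin{lem}\label{equiv}
$\Delta_F(n)\to0$ if and only if $D(n,s)=o(p^2)$ for every $s>0$. If $\liminf\Delta_F(n)>0$, then $\liminf D(n,s)/p^2>0$ for all small $s>0$.
\end{lem}

\begin{proof}
Let $w=\Wa(Y(0),Z)/p$. By \eqref{norms}, $\Delta_F\leq Cw$. The Powers--St\o rmer inequality gives
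\[\min_O\fr{XO-Z}^2\leq n\fr{K^{1/2}-W^{1/2}}^2\leq n\sqrt p\,\fr{K-W}.\]
Rotating both matrices by a common Haar matrix, we get $w^2\leq C\Delta_F$. Convexity of the entropy gives $D(n,s)\leq p^2w^2/(4s)$. Conversely, \eqref{LSI} gives $pw\leq\sqrt{2snp}+\sqrt{2D(n,s)}$.
\end{proof}

\subsection{LOO identities}
Let $s>0$, and abbreviate $x=x_1$, $o=o_1$ and $\Pi_o=I_n-oo^\top$. Let $f$ and $f_n$ be the densities of $x$ and $Y$ with respect to the standard Gaussian laws, and let $\rho=\rho(x)$ and $\Theta=\Theta(Y)$ be their scores. Since $f_n(Y)=\int\prod_if(Yo_i)\,dO$,
\begin{equation}\label{score}
\Theta=\E\Big[\sum_i\rho(x_i)o_i^\top\Big|Y\Big]=n\,\E[\rho o^\top|Y].
\end{equation}
If $z$ is the noise added to $x$, then $\rho=\E[x-z/\sigma_s|x]$. With Jensen's inequality and \eqref{poincare} we get, for $t\leq\min(s,1)$,
\begin{equation}\label{moments}
\E\|\rho\|^4\leq Cp^2/t^2,\qquad\E\fr\Theta^4\leq Cp^4/t^2,\qquad\E\ip{x,\rho}^2\leq Cp/t.
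\end{equation}

Given $o$, the density of $Y$ is $f_n(Y|o)=f(Yo)f_{n-1}(YV)$, where the columns of $V$ form an orthonormal basis of $o^\perp$. The corresponding score is $\rho o^\top+\Theta_-$, where the \emph{LOO score} is $\Theta_-=(\nabla\log f_{n-1})(YV)V^\top$. It is independent of $x$, and it satisfies $\Theta_-o=0$ and $\E\fr{\Theta_-}^2=J(n-1,s)$.

\begin{prop}\label{LOO}
With $J_n=J(n,s)$, we have
\[\E\fr{\Theta_--\Theta\Pi_o}^2=J_{n-1}-\tfrac{n-1}nJ_n,\qquad\E\fr{\Theta_--\Theta}^2=J_{n-1}-\tfrac{n-2}nJ_n.\]
\end{prop}

\begin{proof}
We have $\E[\rho o^\top+\Theta_-|Y]=\Theta$, so \eqref{score} gives $\E[\Theta_-|Y]=\frac{n-1}n\Theta$. Moreover $\Theta_-\Pi_o=\Theta_-$, and $\E[oo^\top|Y]=I_n/n$ by exchangeability. It remains to expand the squares.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Mono}]
By the first identity, $J(n,s)/n$ is non-increasing in $n$. We conclude with $D(n,s)=\int_s^\infty J(n,u)\,du$.
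\end{proof}

To single out the first sample we add a weak observation $\xi=bo+g$, where $b>0$ and $g\in\R^n$ is independent of everything else. We set
\[a_b(n,s)=\E\big\|\E[o|Y,\xi]\big\|.\]

\begin{prop}\label{Ward}
Let $e=b\Pi_og-\ip{x,\rho}o-\Theta_-^\top x$. Then
\begin{align}
(n-1)\E[o|Y,\xi]&=Y^\top\E[\rho|Y,\xi]+\E[e|Y,\xi],\label{W1}\\
n\E[oo^\top|Y,\xi]-I_n&=Y^\top\E[\rho o^\top|Y,\xi]+\E[eo^\top|Y,\xi].\label{W2}
\end{align}
Moreover $\E\|e\|^2\leq C(b^2p+p/t+J(n-1,s))$ for $t\leq\min(s,1)$.
\end{prop}

\begin{proof}
Given $(Y,\xi)$, the density of $o$ on the sphere is proportional to $f_n(Y|o)e^{b\ip{\xi,o}}$. Let $w\perp o$ and $A=wo^\top-ow^\top$. We have $f_n(Y|e^{uA}o)=f_n(Ye^{uA}|o)$. The derivative of $\log f_n(Y|\cdot)$ in the direction $w$ is therefore
\[\ip{\rho o^\top+\Theta_-,YA}=\ip{Y^\top\rho-\Theta_-^\top x,w}.\]
So the spherical gradient of the conditional log-density of $o$ is $Y^\top\rho+e$. We integrate by parts against the fields $\Pi_ov$ and $\Pi_oBo$, for a vector $v$ and a matrix $B$. Their spherical divergences are $-(n-1)\ip{v,o}$ and $\Tr B-n\,o^\top Bo$, which gives both identities. The last bound follows from \eqref{moments} and from $\E\|\Theta_-^\top x\|^2=J(n-1,s)$.
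\end{proof}

\subsection{Guessing a row of the rotation}
A \emph{guess} is a vector of the unit ball of $\R^n$ computed from $Y$.

\begin{defi}
Property $\Hid(n,s,r,M)$ holds if, in the model $(n,s)$, every guess $v$ satisfies $\Pp(|\ip{v,o_1}|>r)\leq e^{-M}$.
\end{defi}

This property persists when $s$ or $r$ increases, or when $M$ decreases. It also persists when $n$ increases. Indeed the matrix with $n+1$ samples is $(Y,x_{n+1})U$ for a Haar matrix $U$, and we may reveal $x_{n+1}$ and $U$.

\begin{lem}\label{amplify}
Let $t\leq1$ and $M\geq2$. If $\Hid(n,s+t,r,M)$ fails, then the model $(n,s)$ has a list $\mathcal V=-\mathcal V$ of at most $e^{CM/t}$ guesses such that
\[\Pp\Big(\max_{v\in\mathcal V}\ip{v,o_1}>r\Big)\geq1-2e^{-M}.\]
In particular $\E\max_{\mathcal V}\ip{v,o_1}\geq r/2$. Here $C$ depends only on $L$.
\end{lem}

\begin{proof}
Take a guess that succeeds with probability greater than $e^{-M}$. Replace it with $Uv(YU)$, where $U$ is an independent Haar matrix. Its success probability given $(X(s+t),O)$ is then a function $h$ of $X(s+t)$ alone. Given $(X(s),O)$, this probability is $\psi(X(s))$, where $\psi=P_th$.

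Since $\E\psi>e^{-M}$, the event $\psi\geq e^{-M}/2$ has probability at least $e^{-M}/2$. We apply concentration to $\sqrt{\log(1/\psi)}$, which is Lipschitz by Lemma \ref{OU}. The lower tail shows that its mean is at most $C\sqrt{M/t}$. The upper tail then gives $\psi\geq e^{-CM/t}$ with probability at least $1-e^{-M}$.

Starting from $Y(s)$, we add noise and guess, independently $\lceil Me^{CM/t}\rceil$ times. These guesses and their opposites form the list.
\end{proof}

\begin{cor}\label{select}
Let $t\leq1$ and $M\geq2$. Then $\Hid(n,s+t,r,M)$ holds as soon as $r>2a_b(n,s)+Cb^{-1}\sqrt{M/t}$.
\end{cor}

\begin{proof}
In the list of Lemma \ref{amplify}, let $v_*$ maximize $\ip{v,\xi}$. The list and $o$ are independent of $g$, so
\[b\,\E\max_{\mathcal V}\ip{v,o}\leq\E\ip{v_*,\xi}\leq b\,a_b(n,s)+\sqrt{2\log|\mathcal V|}.\qedhere\]
\end{proof}

A \emph{replica} $(X',O')$ is a copy of $(X,O)$ drawn independently given $Y$. The matrix $Q_{ij}=\ip{o_i,o'_j}$ is orthogonal, and every unit combination of the $o'_j$ with fixed coefficients is a guess.

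\begin{lem}\label{deloc}
Assume $\Hid(n,s,r,M)$ with $\sqrt p\leq M\leq p$, and let $k=\lfloor M/\log^2p\rfloor$. For large $p$, each of the following holds outside an event of probability $e^{-c\sqrt p}$.
\begin{enumerate}
\item $\|\Pi o_1\|\leq2r$, for a given orthogonal projection $\Pi$ of rank at most $k$ that is a function of $(Y,\xi)$, provided $b^2\leq M/2$.
\item $\max_{ij}|Q_{ij}|\leq r$, and in each row the $k$ largest numbers $Q_{ij}^2$ have sum at most $4r^2$. Consequently $\max_i\sum_j|Q_{ij}|^3\leq4r^3+p^{-1/5}$.
\end{enumerate}
\end{lem}

\begin{proof}
The likelihood ratio of $\xi$ with respect to $g$ has second moment $e^{b^2}$. By Cauchy--Schwarz, a unit vector computed from $(Y,\xi)$ has correlation greater than $r$ with $o_1$ with probability at most $e^{-M/4}$. A $1/2$-net of size $5^k$ gives (1). For (2), take a union bound over the rows, the sets of $k$ columns, and such a net. The remaining entries of a row are at most $k^{-1/2}\leq p^{-1/5}$ in modulus, and their squares have sum at most $1$.
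\end{proof}

We finally relate guesses of $o_i$ to guesses of $x_i$. Let $Y^+$ be the pseudo-inverse of $Y$ and $\Pi_0$ the projection on $\ker Y$. Then
\begin{equation}\label{otox}
\ip{v,o_i}=\ip{Y^{+\top}v,x_i}+\ip{v,\Pi_0o_i}.
\end{equation}
For $s>0$ the matrix $Y$ has full rank, so the last term vanishes if $n\leq p$. If $n>p$, the law of $\Pi_0o_i$ given $(X,Y)$ is invariant under the rotations of $\ker Y$. Hence every guess satisfies
\begin{equation}\label{kernel}
\Pp(|\ip{v,\Pi_0o_i}|>r)\leq2e^{-(n-p)r^2/2}.
\end{equation}

\section{First step: the samples are hidden}

\subsection{Small entropy prevents guessing}

\begin{prop}\label{start}
Fix $s\in(0,1]$ and $\epsilon>0$. Suppose that $D(n,s)=o(p^2)$, and let $n'\geq(1+\epsilon)n$. Then for every sufficiently small fixed $r>0$, property $\Hid(n',3s,r,pr^{12})$ holds for large $p$.
\end{prop}

\begin{proof}
Take $b=r^3\sqrt p$, and consider the models $(m,u)$ with $n<m\leq n'$ and $s\leq u\leq2s$. The score of $Y$ given $\xi$ is $\E[\rho o^\top+\Theta_-|Y,\xi]$. The quantity
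\[j(m,u)=\E\fr{\E[\rho o^\top+\Theta_-|Y,\xi]-\Theta}^2\]
is therefore the increase of Fisher information caused by conditioning on $\xi$. By de Bruijn's identity,
\[\int_s^{2s}j(m,u)\,du\leq\mathcal I(\xi;Y(s))\leq\mathcal I(\xi;o)\leq b^2/2.\]

Proposition \ref{Mono} gives $\int_s^{2s}J(m,u)\,du=o(p^2)$, uniformly in $n\leq m\leq n'$. We sum the second identity of Proposition \ref{LOO} over $m$. The differences $J_{m-1}-J_m$ telescope, so the average of $\E\fr{\Theta_--\Theta}^2$ over $(m,u)$ is $o(p)$. There is thus a pair $(m,u)$ for which
\[j(m,u)\leq Cr^6p/s,\qquad\E\fr{\Theta_--\Theta}^2=o(p),\qquad J(m-1,u)=o(p^2).\]

The first two bounds give $\E\fr{\E[\rho o^\top|Y,\xi]}^2\leq Cr^6p/s+o(p)$. We insert this in \eqref{W2} and use \eqref{norms}:
\[a_b(m,u)^2\leq\E\fr{\E[oo^\top|Y,\xi]}\leq Cr^3s^{-1/2}+o(1).\]
Corollary \ref{select} applies with $t=s$ and $M=pr^{12}$, since $r>Cr^{3/2}s^{-1/4}+Cr^3s^{-1/2}$ for small $r$. Finally $m\leq n'$ and $u+s\leq3s$.
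\end{proof}

\subsection{Small overlaps bound the Fisher information}

\begin{lem}\label{Fisher}
Let $s>0$ and $t,\beta\in[1/p,1]$. Suppose that in the model $(n,s)$,
\[\Pp\Big(\max_i\sum_j|Q_{ij}|^3>\beta\Big)\leq p^{-20}.\]
Then $J(n,s+t)\leq C\beta p^2/t^2$.
\end{lem}

\begin{proof}
Let $J=J(n,s+t)$, and let $\Psi$ be the image under $P_t$ of the score function of $Y(s+t)$. We work in the model $(n,s)$. By Lemma \ref{OU} and \eqref{moments},
\[\E\fr{\nabla^2\Psi(Y)}^2\leq J/t^2,\qquad\big(\E\fr{\nabla^2\Psi(Y)}^4\big)^{1/2}\leq Cp^5.\]
Set $F(y)=\E[\Psi(Y)o_1|x_1=y]$, $T=\nabla^2F$ and $N^2=n\,\E\fr{T(x_1)}^2$. We have $\E\ip{\rho,F}=\E[\ip{x,F}-\dv F]$. By \eqref{score} and Lemma \ref{cumulant} with $\ell=2$,
\[J=e^{-t}\E\ip{\Theta,\Psi(Y)}=e^{-t}n\,\E\ip{\rho,F}\leq CpN.\]

We now differentiate $F$ through $Y=\sum_ix_io_i^\top$, and then condition on $Y$:
\[N^2=\E\Big\langle\nabla^2\Psi(Y),\sum_iT(x_i)\otimes o_i^{\otimes3}\Big\rangle\leq\frac{\sqrt J}t\Big(\E\sum_{ij}\ip{T(x_i),T(x'_j)}Q_{ij}^3\Big)^{1/2}.\]
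By symmetry between the two copies, the last expectation is at most
\[\E\sum_i\fr{T(x_i)}^2\sum_j|Q_{ij}|^3\leq\beta N^2+Cp^{-4}.\]
If $\beta N^2\geq p^{-4}$, we get $N\leq C\sqrt{\beta J}/t$ and the claim follows. Otherwise $N\leq p^{-3/2}$ and $J\leq C$, which also suffices.
\end{proof}

\subsection{Self-improvement}

\begin{prop}\label{boot}
There is a constant $r_0>0$ such that, for large $p$, all $s>0$ and all $r\in[p^{-1/40},r_0]$,
\[\Hid(n,s,r,pr^{12})\quad\Longrightarrow\quad\Hid(n+1,\,s+2r^{1/8},\,r^{5/4},\,pr^{15}).\]
\end{prop}

\begin{proof}
Set $t=r^{1/8}$ and $b^2=pr^{12}/2$. We estimate both terms of \eqref{W1} in the model $(n+1,s+t)$. Lemmas \ref{deloc} and \ref{Fisher} give $J(n,s+t)\leq Cr^3p^2/t^2$. Hence $\E\|e\|\leq Cpr^{3/2}/t$.

For the other term, choose a unit vector $u(Y,\xi)$ such that $\E\|\E[\rho|Y,\xi]\|=\E\ip{\rho,u}$. We return to the model $(n+1,s)$, where this quantity equals
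\[e^{-t}\E\ip{\rho,F(x)},\qquad F(y)=\E[P_tu(Y,\xi)|x_1=y].\]
Here $P_t$ acts on $Y$ only. Each entry of $\nabla^2F(x_1)$ is a conditional expectation of a form $o^\top Bo$, where $B$ is an $n\times n$ block of $\nabla^2P_tu(Y,\xi)$. By Lemma \ref{OU}, the squared Frobenius norms of these blocks have sum at most $t^{-2}$. Therefore
\[\E\fr{\nabla^2F}^2\leq t^{-2}\,\E\sup_{\fr B\leq1}\E[(o^\top Bo)^2|Y,\xi].\]
Take a symmetric measurable maximizer $B$. Let $\Pi$ be the projection associated with its $k$ eigenvalues of largest modulus, with $k$ as in Lemma \ref{deloc}. Then $|o^\top Bo|\leq\|\Pi o\|^2+k^{-1/2}$, and Lemma \ref{deloc}(1) gives $\E\fr{\nabla^2F}^2\leq Cr^4/t^2$. By Lemma \ref{cumulant}, $|\E\ip{\rho,F}|\leq C\sqrt p\,r^2/t$.

The event $\op Y>C\sqrt p$ contributes an exponentially small amount to \eqref{W1}, by \eqref{norms} and \eqref{moments}. We obtain
\[a_b(n+1,s+t)\leq Cr^{3/2}/t=Cr^{11/8}.\]
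With $M=pr^{15}$ we have $b^{-1}\sqrt{M/t}\leq Cr^{23/16}$. Both exponents exceed $5/4$, so Corollary \ref{select} concludes if $r_0$ is small.
\end{proof}

\section{Second step: coupling in spectral norm}

\begin{prop}\label{couple}
Fix $s>0$, and assume
\[\Hid(n,s,p^{-1/40},\sqrt p)\qquad\text{and}\qquad\Hid(n,s,p^{-1/1000},p^{197/200}).\]
Then there is a coupling such that $\E\op{Y(s)-Z}=O(p^{1/2-1/4000})$.
\end{prop}

By Kantorovich--Rubinstein duality, it suffices to bound $\E\varphi(Y(s))-\E\varphi(Z)$ uniformly over the functions $\varphi$ that are $1$-Lipschitz for $\op\cdot$. Set
\[q=p^{-1/40},\qquad t=p^{-1/2000},\qquad\varphi_t(Y)=\E\varphi(Y+\sqrt t\,G).\]
Replacing $\varphi$ by $\varphi_t$ costs $C\sqrt{tp}$, which is of the announced order.

\subsection{Derivatives of the test function}
We use \cite[Theorem 2.4]{BLNH24} in the following form. Consider a matrix chaos $\sum g^{(1)}_{i_1}\cdots g^{(l)}_{i_l}A_{i_1\dots i_l}$ built from independent standard Gaussian vectors, with all dimensions polynomial in $p$. Its expected spectral norm is at most $C_l(\log p)^{l/2}$ times the largest spectral norm of a flattening of its coefficients. In these flattenings the row and column indices of $A$ keep their sides, and each $i_j$ is placed on either side.

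\begin{lem}\label{chaos}
For $m\geq2$ we have $\fr{\nabla^m\varphi_t}\leq C_mt^{-(m-1)/2}$. For all $\kappa\in(\R^p)^{\otimes m}$ and $\Xi\in(\R^n)^{\otimes m}$,
\[|\ip{\nabla^m\varphi_t,\kappa\otimes\Xi}|\leq C_m\Big(\frac{\log p}t\Big)^{\frac{m-1}2}\max_{I\subset\{2,\dots,m\}}\|\kappa\|_{I\cup\{1\}}\|\Xi\|_I.\]
\end{lem}

\begin{proof}
Write $G=(G_2+\dots+G_m)/\sqrt{m-1}$ and integrate by parts once in each $G_j$:
\[\nabla^m\varphi_t(Y)=\Big(\frac{m-1}t\Big)^{\frac{m-1}2}\E[\nabla\varphi(Y+\sqrt t\,G)\otimes G_2\otimes\dots\otimes G_m].\]
The matrix $\nabla\varphi$ has nuclear norm at most $1$. Bessel's inequality gives the first claim. For the second, contract $\kappa\otimes\Xi$ with $G_2,\dots,G_m$. The result is a matrix chaos, and each of its flattenings is the tensor product of the flattening $I\cup\{1\}$ of $\kappa$ with the flattening $I$ of $\Xi$.
\end{proof}

\subsection{Proof of Proposition \ref{couple}}
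Both hypotheses hold in every model $(n,u)$ with $u\geq s$. In this model, let
\[h(y)=\E[\varphi_t(Y)|x_1=y],\qquad\Xi_m=\E\Big[\sum_io_i^{\otimes m}\Big|Y\Big].\]
We have $\frac d{du}\E\varphi_t(Y(u))=n\,\E[\Delta h-\ip{x,\nabla h}]$. Lemma \ref{cumulant} with $F=\nabla h$ and $\ell=200$ gives
\begin{equation}\label{flow}
\Big|\frac d{du}\E\varphi_t(Y(u))\Big|\leq\sum_{m=3}^{200}\E|\ip{\nabla^m\varphi_t(Y),\kappa_m\otimes\Xi_m}|+Cp^{3/2}\big(\E\fr{\nabla^{201}h}^2\big)^{1/2}.
\end{equation}

\subsubsection{The remainder}
Let $w=o_1^{\otimes201}$. By Jensen's inequality and Lemma \ref{chaos},
\[\E\fr{\nabla^{201}h}^2\leq Ct^{-200}\,\E\op{\E[ww^\top|Y]}\leq Ct^{-200}(\E Q_{11}^{402})^{1/2}\leq C(q/t)^{200}.\]
The last term of \eqref{flow} is therefore $o(1)$.

\subsubsection{The generic terms}
Let $Q_*=\max|Q_{ij}|$. First,
\[\fr{\Xi_m}^2=\E\Big[\sum_{ij}Q_{ij}^m\Big|Y\Big]\leq n\,\E[Q_*^{m-2}|Y].\]
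Next, let $I\subset\{2,\dots,m\}$ be nonempty and let $l=\max(|I|,m-|I|)$. Contract the other $m-l$ slots of $\Xi_m$ with a unit tensor. The result is $\E[\sum_iw_io_i^{\otimes l}|Y]$ with $\sum_iw_i^2\leq1$, and its squared norm is $\E[\sum_{ij}w_iw'_jQ_{ij}^l|Y]$. The matrix $(Q_{ij}^2)$ is doubly stochastic, so
\[\|\Xi_m\|_I^2\leq\E[Q_*^{l-2}|Y].\]
If $l\geq3$, then $l-2\geq m/6$. By Lemmas \ref{cumulant} and \ref{deloc}, whenever $I=\emptyset$ or $l\geq3$,
\[\|\kappa_m\|_{I\cup\{1\}}\,\E\|\Xi_m\|_I\leq C\sqrt p\,q^{m/12}.\]
If $(m,|I|)$ is $(3,1)$ or $(4,2)$, the set $I\cup\{1\}$ misses exactly one slot, and the same product is at most $C$. After multiplication by $(\log p/t)^{(m-1)/2}$, all these terms are $O(p^{1/2-1/2000})$.

\subsubsection{The third cumulant}
Only $m=3$, $I=\{2,3\}$ is left. Let $k_0=\lfloor p^{49/50}\rfloor$. Let $\Pi$ be the projection on the $k_0$ leading left singular vectors of the flattening $\{1\}$ of $\Xi_3$. The tensors $\nabla^3\varphi_t$, $\kappa_3$ and $\Xi_3$ are symmetric. In \eqref{flow} we may therefore replace $\Xi_3$ with $\Xi'+\Xi''$, where
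\[\Xi'=((I_n-\Pi)\otimes I_n\otimes I_n)\Xi_3,\qquad\Xi''=(I_n\otimes\Pi\otimes I_n)\Xi_3.\]
Projections do not increase the norms already estimated. For the last flattening,
\[\|\Xi'\|_{\{2,3\}}^2\leq\fr{\Xi_3}^2/k_0,\qquad\|\Xi''\|_{\{2,3\}}\leq\E\Big[\max_i\|\Pi o_i\|\,\Big|Y\Big].\]
The first bound has expectation $O(nq/k_0)=O(p^{-1/200})$. The second has expectation $O(p^{-1/1000})$, by the second hypothesis, Lemma \ref{deloc}(1) and exchangeability. The term $m=3$ is thus $O(p^{1/2-1/2000}\log p)$.

We integrate \eqref{flow} from $u=s$ to $u=\log p$. At that time $Y(u)$ is within expected spectral distance $O(p^{-1/2})$ of a standard Gaussian matrix. This completes the proof.\qed

\section{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{Upgrade}]
Fix $s\in(0,1]$ and let $n''=\lfloor(n+n')/2\rfloor$. By Lemma \ref{equiv} and Proposition \ref{start}, $\Hid(n'',3s,r,pr^{12})$ holds for every small fixed $r$. Put $r_j=r^{(5/4)^j}$, and choose $r$ so small that Proposition \ref{boot} applies and $2\sum_jr_j^{1/8}\leq s$.

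We iterate that proposition up to the first index $j_*$ with $r_{j_*}<p^{-1/40}$. This takes $O(\log\log p)$ steps. Hence $\Hid(n',4s,r_j,pr_j^{12})$ holds for all $j\leq j_*$. We have $r_{j_*}\geq p^{-1/32}$, and one of the $r_j$ lies in $[p^{-1/800},p^{-1/1000}]$. These two values give the hypotheses of Proposition \ref{couple}.

With \eqref{norms} we obtain a coupling such that $\E\op{K(4s)-W}=O(p^{-1/4000})$, and the same holds at every larger noise level. Finally $\E\op{K-K(4s)}\leq C\sqrt s$, and $s$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
Extract a subsequence along which $\Delta_F(\lceil p/\gamma\rceil)$ converges for every rational $\gamma>0$. Let $\gamma_c$ be the supremum of the rationals for which the limit is zero, with $\sup\emptyset=0$.

(1) Let $\gamma<\gamma_c$. Some rational number greater than $\gamma$ has limit zero, so Theorem \ref{Upgrade} gives $\Dop(n)\to0$. Proposition \ref{start} gives $\Hid(n,s,r,pr^{12})$ for every $s>0$ and every small $r$. To $u\in\mathcal U$ we associate the guess $v=Y^\top u/\op Y$, so that $\ip{u,x_i}=\op Y\ip{v,o_i}$. A union bound and \eqref{norms} conclude.

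(2) Let $\gamma>\gamma_c$. Suppose that $\Delta_F(n)\to0$ along a further subsequence. Theorem \ref{Upgrade} would then give the limit zero for the rationals of $(\gamma_c,\gamma)$, which is impossible. So $\liminf\Delta_F(n)>0$.

Extra samples can always be simulated. To build the list we may therefore decrease $\gamma$ slightly, and we assume $\gamma\neq1$. By Lemma \ref{equiv} and \eqref{LSI}, $\liminf J(n,3s)/p^2>0$ for a small fixed $s$. We apply Lemma \ref{Fisher} in the model $(n,2s)$ with $t=s$. For a small fixed $\beta$ its hypothesis must fail, so that $\Pp(\max|Q_{ij}|>\beta)>p^{-20}$ for large $p$. Thus the guess $o'_1$ violates $\Hid(n,2s,\beta,23\log p)$.

Lemma \ref{amplify} now gives a list $\mathcal V$ of polynomial size in the model $(n,s)$. By exchangeability and a union bound, with probability tending to one every $o_i$ has correlation greater than $\beta$ with some $v\in\mathcal V$. By \eqref{otox} and \eqref{kernel}, we may also assume that $\ip{Y^{+\top}v,x_i}\geq\beta/2$ for these pairs.

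It remains to show that $\op{Y^+}=O(p^{-1/2})$ with probability tending to one, since the normalized vectors $Y^{+\top}v$ then form the required list. Let $N=\max(n,p)$ and $N'=\min(n,p)$, and view $X(s)$ as a map from $\R^{N'}$ to $\R^N$. Because of the Gaussian noise, the image of a fixed unit vector has norm at most $2\delta\sqrt N$ with probability at most $(C\delta/\sigma_s)^N$. By \eqref{norms}, it suffices to check this on a net of size $(C/\delta)^{N'}$. As $\lim N/N'>1$, a small fixed $\delta$ concludes.
\end{proof}

\section{Bounds on the critical ratio}

The argument of Proposition \ref{boot} loses powers of the added noise. Theorem \ref{Location}(1) needs estimates that are uniform as $s\to0$, and we prove two of them, in opposite directions.

In Sections 8.1--8.3 the data are $L$-Lipschitz images, and so are their noised versions. The ratio $\gamma=p/n$ is smaller than a suitable constant depending on $L$. The constants $C$ depend \emph{only on $L$}. The $o(\cdot)$ terms may depend on the fixed noise level $s\in(0,1]$ and on a lower bound for $\gamma$. We write $D_n=D(n,s)$.

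\subsection{Guessing costs entropy}

\begin{prop}\label{cost}
Let $H=(D_{n-1}-D_n)_++D_n/n$. Every list $\mathcal V$ of $e^{o(p)}$ guesses in the model $(n,s)$ satisfies
\[\E\max_{v\in\mathcal V}\ip{v,o_1}\leq C\sqrt{H/n}+o(1).\]
\end{prop}

\begin{proof}
By \eqref{LSI} we can couple $Y$ with $Z$ so that $\E\fr{Y-Z}^2\leq2D_n$. We take $Z$ independent of $(X,O)$ given $Y$, and we set $S_Z=ZZ^\top$. Outside an exponentially unlikely event, the spectra of $S/n$ and $S_Z/n$ lie in $[1/2,2]$. Both spectral distributions follow the Mar\v cenko--Pastur law \cite{BZ08}. Hence
\begin{equation}\label{logdet}
\E\log\det S=\E\log\det S_Z+o(p).
\end{equation}
The exceptional event is harmless because $\log\det S$ and $\log\det S_Z$ have polynomially bounded second moments. Indeed $1/(S^{-1})_{aa}$ is the squared distance from a row of $X$ to the span of the others, and the Gaussian part of that row gives $\E(S^{-1})_{aa}\leq\sigma_s^{-2}$.

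\emph{First step: an upper bound on the information.}
The density of $S_Z$ is
\[w_n(S)=c_n\det(S)^{(n-p-1)/2}e^{-\Tr S/2}.\]
The information $\mathcal I(x_1;S)$ is the difference of the differential entropies of $S$ and $S-x_1x_1^\top$. With $h_1=x_1^\top S^{-1}x_1$, it therefore equals
\[D_{n-1}-D_n+\log\frac{c_{n-1}}{c_n}-\frac12\E\log\det S+\frac p2+\frac{n-p-2}2\,\E\log(1-h_1).\]
We have $c_{n-1}/c_n=\int\det^{1/2}w_{n-1}\leq(\E\det S_Z)^{1/2}$. The determinant $\det S_Z$ is a product of independent $\chi^2$ variables with $n-p+1,\dots,n$ degrees of freedom, so $\log\E\det S_Z=\E\log\det S_Z+O(1)$. Since $\E h_1=\gamma$, Jensen's inequality and \eqref{logdet} give
\begin{equation}\label{info}
\mathcal I(x_1;S)\leq H+\frac p2+\frac{n-p}2\log(1-\gamma)+o(p).
\end{equation}

\emph{Second step: a test function.}
Let $R(y)=\|y\|^2/(y^\top S_Z^{-1}y)$. By Cauchy--Schwarz and exchangeability,
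\[\E R(x_1)\geq\frac{n(p-C)}{\E\Tr(S_Z^{-1}S)}.\]
From $\Tr(S^{-1}S_Z)-p\geq\log\det(S^{-1}S_Z)$ we get
\[\Tr(S_Z^{-1}S)-p\leq\log\det(S_Z^{-1}S)+\Tr\big[S_Z^{-1}(S-S_Z)S^{-1}(S-S_Z)\big].\]
Outside the exceptional event the last trace is at most $C\fr{Y-Z}^2/n$. The left side has a polynomially bounded second moment. Thus $\E\Tr(S_Z^{-1}S)\leq p+CH+o(p)$, and
\begin{equation}\label{energy}
\tfrac\gamma2\,\E R(x_1)\geq\tfrac p2-CH-o(p).
\end{equation}

\emph{Third step: its Laplace transform.}
Let $\mu$ be the law of $x_1$ and let $\lambda>0$. We claim that $\mathcal Z=\sup_{\|u\|\leq1}\int e^{\gamma R(y)/2+\lambda\ip{u,y}}\mu(dy)$ satisfies
\begin{equation}\label{laplace}
\E\log\mathcal Z\leq-\frac{n-p}2\log(1-\gamma)+C\lambda^2+C\sqrt p.
\end{equation}
We always have $\log\mathcal Z\leq\op{S_Z}+C\lambda^2$. By \eqref{norms} we may therefore restrict to the event $\Omega=\{\op{S_Z-nI_p}\leq C\sqrt{np}\}$. Let $k=\lceil\sqrt p\rceil$, and let $y_1,\dots,y_k$ be i.i.d.\ with law $\mu$, independent of $Z$. Then
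\[\E\mathcal Z^k\mathbf 1_\Omega\leq\E\,\mathbf 1_\Omega\exp\Big(\frac\gamma2\sum_aR(y_a)+\lambda\Big\|\sum_ay_a\Big\|\Big).\]

Let the columns of $V$ be an orthonormal basis of the span of the $y_a$, and let $u_a=V^\top y_a/\|y_a\|$. Given the $y_a$, the matrix $A=(V^\top S_Z^{-1}V)^{-1}$ is a standard unnormalized Wishart matrix with $n-p+k$ degrees of freedom \cite[Theorem 3.2.11]{Mui82}. By Cauchy--Schwarz, $R(y_a)\leq u_a^\top Au_a$. Write $\sum_au_au_a^\top=(I_k+E)^2$ with $I_k+E\succeq0$. This matrix has trace $k$, so
\[\sum_aR(y_a)\leq\Tr A+\Tr[(A-nI_k)(2E+E^2)].\]

Let $\delta$ be the Frobenius distance from $\mathbf y=(y_1,\dots,y_k)$ to the set of matrices with orthogonal columns of norm $\sqrt p$. Let $\delta'=\fr{A^{1/2}-\sqrt nI_k}$. Normalizing the columns of $\mathbf y$ at most doubles their distance to such a matrix, so $\fr E\leq2\delta/\sqrt p$. On $\Omega$ we have $\op{A-nI_k}\leq C\sqrt{np}$ and $\fr{A-nI_k}\leq3\sqrt n\,\delta'$. Therefore, on $\Omega$,
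\[\frac\gamma2\sum_aR(y_a)\leq\frac\gamma2\Tr A+C\sqrt\gamma\,(\delta^2+\delta'^2).\]

Tilting by $e^{\gamma\Tr A/2}$ produces the factor $(1-\gamma)^{-k(n-p+k)/2}$ and replaces $A$ with $A/(1-\gamma)$. Under the tilted law $\E A=(n+O(k))I_k$, and
\[\E\delta'^2\leq n^{-1}\E\fr{A-nI_k}^2\leq Ck^2,\qquad\E\delta^2\leq p^{-1}\E\fr{\mathbf y^\top\mathbf y-pI_k}^2\leq Ck^2.\]
The variable $\delta$ is a $1$-Lipschitz function of $\mathbf y$, and $\delta'$ is a $2$-Lipschitz function of a Gaussian matrix. For small $\gamma$, concentration gives $\E e^{2C\sqrt\gamma(\delta^2+\delta'^2)}\leq e^{C'k^2}$. It also gives
\[\E e^{2\lambda\|\sum_ay_a\|}\leq e^{2\lambda\sqrt{kp}+Ck\lambda^2}.\]
We combine these by Cauchy--Schwarz. Then \eqref{laplace} follows from $\E\mathbf 1_\Omega\log\mathcal Z\leq k^{-1}\log(1+\E\mathcal Z^k\mathbf 1_\Omega)$.

\emph{Conclusion.}
Let $\mathcal U$ consist of the vectors $\frac12\sqrt n\,Y^{+\top}v$, $v\in\mathcal V$, replaced by $0$ on the event $\op{S/n-I_p}>1/2$. They lie in the unit ball. The triple $(Y,Z,\mathcal U)$ carries the same information on $x_1$ as $S$. The variational formula for the entropy gives
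\[\E\Big[\frac\gamma2R(x_1)+\lambda\max_{\mathcal U}\ip{u,x_1}\Big]\leq\mathcal I(x_1;S)+\log|\mathcal V|+\E\log\mathcal Z.\]
The main terms of \eqref{info}, \eqref{energy} and \eqref{laplace} cancel, which leaves
\[\lambda\,\E\max_{\mathcal U}\ip{u,x_1}\leq CH+C\lambda^2+o(p).\]
We optimize in $\lambda$, and conclude with \eqref{otox} and \eqref{kernel}.
\end{proof}

\subsection{Entropy requires overlaps}
Write $x_1(s)=\Phi(g)$ and $N=\int_0^\infty e^{-u}P_u(\nabla\Phi)(g)\,du$. Let $\tau$ be the symmetric part of $N\nabla\Phi^\top-I_p$, and let $\tau_i$ be the corresponding matrix for the $i$-th sample. The Gaussian covariance identity shows that $I_p+\tau$ is a Stein kernel (see \cite[Section 4]{Mik20}):
\begin{equation}\label{stein}
\E\ip{x,\nabla h(x)}=\E\ip{I_p+\tau,\nabla^2h(x)},\qquad\E\tau=0,\qquad\op\tau\leq C.
\end{equation}

\begin{lem}\label{tau}
For every matrix $A$, $\E\ip{A,\tau}^2\leq C\fr A^2$. Moreover $B_i=\tau_i\otimes x_ix_i^\top$ satisfies $\fr{\E B_1}^2\leq Cp$, and
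\[\Pp\Big(\op{\textstyle\sum_{i\leq n}(B_i-\E B_i)}>C\sqrt{np}\Big)\leq e^{-p}.\]
\end{lem}

\begin{proof}
We may take $A$ symmetric. The Gaussian divergence of the field $w=N^\top A\Phi$ is
\[\ip{g,w}-\dv w=x^\top Ax-\Tr A-\ip{A,\tau}.\]
The second moment of a Gaussian divergence is at most $\E\|w\|^2+\E\fr{\nabla w}^2$. For a fixed vector $a$, Bessel's inequality gives
\[\fr{\nabla(N^\top a)}\leq L\|a\|\int_0^\infty e^{-u}(e^{2u}-1)^{-1/2}\,du=L\|a\|.\]
Hence $\|w\|+\fr{\nabla w}\leq C\fr A+C\|Ax\|$. The first claim follows from $\Var(x^\top Ax)\leq C\fr A^2$. The same variance bound gives $\fr{\E B_1}^2\leq C\,\E\fr\tau^2\leq Cp$.

Let $\epsilon_i$ be independent random signs, and let $F(m)=\E\Tr(\sum_{i\leq m}\epsilon_iB_i)^{2p}$. In a nonzero term of the expansion, every index occurs at least twice. So $F$ is a polynomial in $m$ of degree at most $p$. Since $\pm B_i\preceq CI_p\otimes x_ix_i^\top$, the bound \eqref{norms} gives $0\leq F(m)\leq(Cp)^{2p}$ for $m=0,\dots,p$. By Lagrange interpolation,
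\[F(n)\leq(Cp)^{2p}\sum_{j=0}^p\frac{n^p}{j!(p-j)!}\leq(C'np)^p.\]
Symmetrization and Markov's inequality conclude.
\end{proof}

\begin{prop}\label{entropy}
We have $D_n\leq Cn\sqrt p\,\big(\E\sum_{ij}Q_{ij}^4\big)^{1/2}+o(p^2)$.
\end{prop}

\begin{proof}
Consider the symmetric operator $\mathcal T=\E[\sum_i\tau_i\otimes o_io_i^\top|Y]$ on $\R^{p\times n}$. By \eqref{stein}, $I+\mathcal T$ is a Stein kernel for $Y$, and $\E\mathcal T=0$. We include the latent variables in the replica. Then
\[\E\fr{\mathcal T}^2=\E\sum_{ij}\ip{\tau_i,\tau'_j}Q_{ij}^2.\]
By Jensen's inequality and Lemma \ref{tau},
\[\E\sum_{ij}\ip{\tau_i,\tau'_j}^2\leq\E\sum_{ij}\ip{\tau_i,\tau_j}^2\leq Cn^2p.\]
By Cauchy--Schwarz it is thus enough to prove $D_n\leq\E\fr{\mathcal T}^2+o(p^2)$.

We first show that few eigenvalues of $\mathcal T$ are large. Let $h_i=x_i^\top S^{-1}x_i$. The expectation of $\sum_i\tau_i\otimes o_io_i^\top$ given $Y$ and the latent variables is
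\[(I_p\otimes Y^+)\sum_iB_i\,(I_p\otimes Y^+)^\top+\frac1{n-p}\sum_i(1-h_i)\tau_i\otimes\Pi_0.\]
Outside an exponentially unlikely event, $\op{Y^+}^2\leq2/n$. By Lemma \ref{tau} and $\sum_ih_i=p$, the contributions of $\sum_i(B_i-\E B_i)$ and $\sum_ih_i\tau_i$ then have total spectral norm at most $C\sqrt\gamma\leq1/4$. The contributions of $n\E B_1$ and $\sum_i\tau_i$ have expected squared Frobenius norm at most $Cp$. On the exceptional event, the whole operator has squared Frobenius norm at most $Cnp$.

The squared Frobenius distance to a ball of the spectral norm is a convex function, so we may condition on $Y$ alone. Using $(a-\frac12)_+\leq(a-\frac14)_+^2$, we get
\begin{equation}\label{elliptic}
\E\Tr(|\mathcal T|-\tfrac12)_+\leq\E\Tr(|\mathcal T|-\tfrac14)_+^2\leq Cp.
\end{equation}

Let $\nabla\phi$ be the Brenier map from $Y$ to $Z$. The Lebesgue density $e^{-U}$ of $Y$ is a Gaussian convolution, so $\nabla^2U\preceq\sigma_s^{-2}I$. Under this condition on the source, and with a standard Gaussian target, Caffarelli's theorem \cite{Caf00,CP23} gives $0\preceq\nabla^2\phi\preceq\sigma_s^{-1}I$. The Monge--Amp\`ere equation holds almost everywhere \cite{McC97}, and $Y$ and $Z$ have the same second moment. Hence $D_n=\E\log\det\nabla^2\phi(Y)$.

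Let $\mathcal T_0$ be obtained by clipping the eigenvalues of $\mathcal T$ to $[-\frac12,\frac12]$. Then
\[\log\det\nabla^2\phi\leq\ip{I+\mathcal T_0,\nabla^2\phi}-np-\log\det(I+\mathcal T_0).\]
The Stein identity extends to $\phi$ by mollification, and it gives
\[\E\ip{I+\mathcal T,\nabla^2\phi}=\E\ip{Y,\nabla\phi(Y)}\leq np.\]
Moreover $-\log\det(I+\mathcal T_0)\leq-\Tr\mathcal T_0+\fr{\mathcal T}^2$. With \eqref{elliptic} and $\E\mathcal T=0$, we conclude that $D_n\leq\E\fr{\mathcal T}^2+Cp/\sigma_s$.
\end{proof}

\begin{cor}\label{superlinear}
We always have $D_n\leq C\sqrt\gamma\,n^2+o(p^2)$. If $\Hid(n,s,r,\sqrt p)$ holds for a fixed $r>0$, then $D_n\leq Cr^{5/2}n^2+o(p^2)$.
\end{cor}

\begin{proof}
The first bound follows from $\sum_{ij}Q_{ij}^4\leq n$. For the second we may assume $r\leq1$. Let $l=\lceil1/r\rceil$, and draw $p^4$ copies $w_a$ of $o_1$, independently given $Y$. Outside an event of probability $e^{-c\sqrt p}$, we have $|\ip{w_a,w_{a'}}|\leq r$ for $a\neq a'$, and $|\ip{w,o_1}|\leq r\|w\|$ for every signed average $w$ of $l$ distinct copies.

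Such an average has $\|w\|^2\leq1/l+r\leq2r$. So fewer than $l$ copies satisfy $|\ip{w_a,o_1}|>2r^{3/2}$. Taking expectations, $\Pp(|Q_{11}|>2r^{3/2})=O(p^{-4})$. Together with Lemma \ref{deloc}(2), this gives $\E\sum_{ij}Q_{ij}^4\leq n(16r^5+o(1))$.
\end{proof}

\subsection{Proof of Theorem \ref{Location}(1)}
Let $n=\lceil p/\gamma_*\rceil$ and $n_j=\lceil(1-2^{-j-1})n\rceil$. Define
\[d_j=\sup_{0<s\leq1}\ \limsup_{p\to\infty}\ D(n_j,s)/n^2.\]
By Corollary \ref{superlinear}, $d_0\leq C\sqrt{\gamma_*}$. By Proposition \ref{Mono}, $D(m,s)\leq2D(n_j,s)$ for $n_j\leq m\leq n$.

The differences $D_{m-1}-D_m$ telescope. So there is $m\in(n_j,n_{j+1}]$ for which the quantity $H$ of Proposition \ref{cost} is at most $(C2^jd_j+o(1))n$. We combine that proposition with Lemma \ref{amplify}, taking $t=s$ and $M=\sqrt p$. It follows that $\Hid(n_{j+1},2s,r,\sqrt p)$ holds for large $p$, for every fixed $r>C(2^jd_j)^{1/2}$. As $s$ is arbitrary, Corollary \ref{superlinear} gives
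\[d_{j+1}\leq C(2^jd_j)^{5/4}.\]
The numbers $e_j=C^42^{5j+20}d_j$ satisfy $e_{j+1}\leq e_j^{5/4}$. Choose $\gamma_*$ so small that $e_0<1$. Then $d_j\to0$, so $D(n,s)=o(p^2)$ for every $s>0$. Lemma \ref{equiv} and Theorem \ref{Upgrade} conclude.\qed

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem \ref{Location}(2)]
Let $p/n\to\gamma\in(2\theta,1)$. With probability tending to one, the $d\times n$ latent matrix has Frobenius norm at most $Cp$ and $\op X\leq C\sqrt p$. On this set, $K$ is a $Cp^{-1/2}$-Lipschitz function of the latent matrix. So $K$ lies in a fixed union of $(C/\delta)^{nd}$ Frobenius balls of radius $\delta\sqrt p$.

Now reveal the rows of $Z$ one at a time. The entries of a row of $ZZ^\top$ below the diagonal are conditionally Gaussian, and their covariance is the preceding principal block. With probability tending to one, all these blocks are at least $cnI$. On that event the entries below the diagonal have joint density at most $(cn)^{-p(p-1)/4}$. A ball of radius $2\delta\sqrt p$ therefore has mass at most $(C\delta)^{p(p-1)/2}$ for $W$ on that event.

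Since $\limsup nd/p^2<1/2$, for small $\delta$ the matrix $W$ avoids all the doubled balls with probability tending to one. Hence $\liminf\Delta_F(n)\geq\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Location}(3)]
If $\Wa(x,z)=o(\sqrt p)$, coupling the columns one by one gives $\Delta_F(n)\to0$ at every ratio.

Conversely, let $O_0$ be a point closest to $O$ in a $\delta$-net of the orthogonal group for $\op\cdot$, of size at most $(3/\delta)^{n^2}$. Then
\[\Ent(YO_0^\top|Z)\leq D(n,s)+n^2\log(3/\delta),\qquad\fr{YO_0^\top-X(s)}\leq\delta\fr{X(s)}.\]
Suppose that $\gamma_c=\infty$. By \eqref{LSI}, Lemma \ref{equiv} and the tensorization of $\Wa^2$, for every $\gamma$ we have
\[\limsup p^{-1/2}\,\Wa(x,z)\leq\sqrt{2s}+\delta+\sqrt{2\gamma^{-1}\log(3/\delta)}.\]
We let $\gamma\to\infty$, and then $s,\delta\to0$.
\end{proof}

\section{Application to Kernel Methods}

We use the Random Features model of \cite{JSSHG20} and \cite[Section 9]{Cho22}. Consider $p$ points, split into training points (block $1$) and test points (block $2$). Let $\Sigma$ be their kernel matrix, assumed invertible. Draw $P$ i.i.d.\ centered features with this covariance. The values of one feature at the $p$ points form a vector $\Sigma^{1/2}x$, and the empirical kernel matrix is $\hat\Sigma=\Sigma^{1/2}K\Sigma^{1/2}$, with $n=P$.

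With ridge $\lambda>0$ and training labels $\mathcal Y$, the predictions at the test points are $\mathcal R_\lambda\mathcal Y$, where
\[\mathcal R_\lambda=\hat\Sigma_{21}(\hat\Sigma_{11}+\lambda I)^{-1}.\]
Let $\mathcal R_\lambda^G$ be the same matrix for Gaussian features with covariance $\Sigma$.

\begin{cor}\label{RF}
Suppose that $x$ satisfies Assumptions \ref{Ass}, that $\op\Sigma$ is bounded, and that $p/P\to\gamma\in(0,\gamma_c)$ along the subsequence of Theorem \ref{Main}. Then there is a coupling such that, for every $\lambda_0>0$,
\[\E\sup_{\lambda\geq\lambda_0}\ \sup_{\|\mathcal Y\|\leq1}\|\mathcal R_\lambda\mathcal Y-\mathcal R^G_\lambda\mathcal Y\|\to0.\]
If $x$ is an $L$-Lipschitz image and $\gamma<\gamma_*(L)$, no extraction is needed.
\end{cor}

\begin{proof}
Take the coupling of Theorem \ref{Main}(1) or of Theorem \ref{Location}(1). The resolvent identity gives
\[\op{\mathcal R_\lambda-\mathcal R_\lambda^G}\leq C(\lambda^{-1}+\lambda^{-2}\op W)\op{K-W},\]
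where $C$ depends on the bound on $\op\Sigma$. We conclude with \eqref{norms}.
\end{proof}

\end{document}
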